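# PROXIMAL METHODS FOR COUNTABLY MANY ANALYTIC COMPOSITE OPERATORS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact, relaxed proximal point algorithm for finding a common zero of countably many operators in a Hilbert space is shown to be locally viable and strongly convergent without cohypomonotonicity, transversality, or metric subregularity. Each operator is the sum of the gradient of a nonnegative analytic function and of an analytic pull-back of a maximal monotone operator that is strongly monotone at the origin and obeys a Lipschitz-type bound. The analytic data must be uniformly bounded, vanish at a common point, and satisfy a Fredholm condition that is void in finite dimension. The proximal parameters must be bounded above and away from zero, and each operator must be activated with bounded gaps. Exact iterates converge at a polynomial rate. Examples show that neither the bounded gaps nor the Fredholm condition can be dropped.

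**Key words.** analytic operator, cohypomonotone operator, common zero problem, Euler identity, Kaczmarz method, proximal point method, strong convergence

**AMS subject classifications.** 47J25, 47H04, 32B20, 65K10, 90C26

## 1. Introduction.

Let $\mathcal H$ be a real Hilbert space and let $(A_i)_{i\in I}$ be a countable family of set-valued operators on $\mathcal H$. Feasibility problems and infinite systems of equations amount to finding a common zero of such a family. We study the following method, which activates one operator at a time.

ALGORITHM 1.1. *Fix $x_0\in\mathcal H$, a control $\mathrm i\colon\mathbb N\to I$, parameters $\gamma_n>0$ and $\lambda_n>0$, and errors $u_n,v_n\in\mathcal H$. At iteration $n$, select $x_{n+\frac12}$ such that*

$$x_n+v_n\in x_{n+\frac12}+\gamma_nA_{\mathrm i(n)}x_{n+\frac12},\tag{1.1}$$

*and set*

$$x_{n+1}=x_n+\lambda_n\big(x_{n+\frac12}+u_n-x_n\big).\tag{1.2}$$

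Combettes and Pennanen [7], building on [21], established the local viability and weak convergence of this algorithm. They assume that each operator is activated with bounded gaps, i.e.,

$$(\forall i\in I)(\exists\,M_i\ge1)(\forall n\in\mathbb N)\quad i\in\{\mathrm i(n),\dots,\mathrm i(n+M_i-1)\},\tag{1.3}$$

and that the operators are locally maximal cohypomonotone. This entails that, for some $\rho_i\ge 0$,

$$\langle x-y,u-v\rangle\ge-\rho_i\|u-v\|^2\tag{1.4}$$

for all $(x,u)$ and $(y,v)$ in a localization of $\operatorname{gph}A_i$. Condition (1.4) and its version with $(y,v)$ frozen at a solution, called the weak Minty condition, are now standard in nonmonotone problems; see [1]. They keep the distance to a solution decreasing. However, (1.4) forces the zero sets to be locally convex, and even the frozen version fails for the gradient of $(s,t)\mapsto(t-s^2)^2$.

Two other lines of work allow curved solution sets. The first assumes transversality or metric subregularity [9, 15, 16]. The second uses the inequalities of Łojasiewicz and Simon [24], and needs an energy that decreases along the iterations. Such an energy exists for one gradient operator and for two sets [2, 9, 18], but there is no evident one for three or more (compare [3]). For an infinite analytic family, the obstruction is real. Example 4.3 exhibits polynomial gradients on the real line whose common zero is unstable under a suitable order of activation. No function that decreases at every step can then prove stability.

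The goal of this paper is to show that (1.4) can nonetheless be dispensed with, in Hilbert space and for countably many operators of the form

$$A_ix=\nabla f_i(x)+G_i'(x)^*\Phi_i(G_ix).\tag{1.5}$$

Here $f_i\ge0$ and $G_i$ are uniformly analytic and vanish at a common point, and finitely many of them satisfy a Fredholm condition. The maximal monotone operator $\Phi_i$ is strongly monotone at $0$ and obeys a Lipschitz-type bound, but it need not be a gradient, smooth, or single-valued. Under (1.3), with suitably bounded parameters and small summable errors, we obtain local viability and strong convergence. In the absence of errors we also obtain a polynomial rate.

The proof rests on a convex function $V$ such that

$$G_i'(x)\nabla V(x)=\log\big(1/\sigma(x)\big)\,G_ix+O(\sigma(x))\quad\text{uniformly in }i\in I,$$

where $\sigma$ is a residual for the whole family. Thus all the maps $G_i$ are nearly homogeneous, of one and the same large degree, along $\nabla V$. Because the degree is common, the identity passes from finitely many functions to the ideal they generate, and Noetherianity extends it to infinite families. A single step may increase $V$, but under (1.3) the logarithm pays for these increases.

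Several earlier ideas enter. The construction of $V$ is modeled on the extension of vector fields along Lipschitz stratifications [17, 20], which were applied to subgradient sequences in [14]. Vector fields with positive Jacobian that satisfy an Euler-type identity for one analytic function appear in Palamodov's work on mechanical instability [19]. The reduction to finite dimension follows [24], and Noetherianity is used for infinitely many data in statistics in [26].

The operators are introduced in section 2, and $V$ is constructed in section 3. The convergence theorem is proved in section 4, together with a partial converse of the result of [7]. Section 5 treats systems of nonlinear equations.

Throughout, $B(x;r)$ is a closed ball and $d_Z$ is the distance to $Z$, with $d_\varnothing=+\infty$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They never depend on the index $i$, on the points involved, or on the number $\kappa$ used below.

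## 2. Analytic composite operators.

DEFINITION 2.1. *The family $(A_i)_{i\in I}$ is* analytic composite *at $\bar z\in\mathcal H$ if there are $\delta,L\in\,]0,+\infty[$ such that (1.5) holds for $\|x-\bar z\|<\delta$, where $f_i$ takes values in $[0,+\infty[$, $G_i$ takes values in a real Hilbert space $\mathcal G_i$, $\Phi_i\colon\mathcal G_i\rightrightarrows\mathcal G_i$ is maximal monotone, and the following hold:*

- (a) *$f_i$ and $G_i$ vanish at $\bar z$, and they extend to holomorphic maps bounded by $L$ on the open ball of center $\bar z$ and radius $\delta$ in the complexification of $\mathcal H$.*
- (b) *$0\in\Phi_i0$, and there exists $\mu_i>0$ such that $\langle y,b\rangle\ge\mu_i\|y\|^2$ for all $(y,b)\in\operatorname{gph}\Phi_i$.*
- (c) *$\|b-b'\|\le L\big(\|y-y'\|+\|G_i'(\bar z)^*(b-b')\|\big)$ for all $(y,b)$ and $(y',b')$ in $\operatorname{gph}\Phi_i$.*
- (d) *For some finite set $J\subset I$, the operator $\sum_{i\in J}\big(\nabla^2f_i(\bar z)+G_i'(\bar z)^*G_i'(\bar z)\big)$ has closed range and finite-dimensional kernel.*

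*We then let $S$ be the set of points in that ball of $\mathcal H$ at which all $f_i$ and $G_i$ vanish.*

Every point of $S$ is a common zero of $(A_i)_{i\in I}$. Condition (d) is void when $\dim\mathcal H<+\infty$, and no lower bound on $(\mu_i)_{i\in I}$ is required.

*Example* 2.2.

- (i) Taking $\mathcal G_i=\{0\}$ gives gradients of analytic functions with a common local minimizer.
- (ii) If $\|G_i'(\bar z)^*b\|\ge\|b\|/L$ for all $b$, then (c) holds for every $\Phi_i$. If also $f_i=0$ and $\operatorname{gph}\Phi_i=\{0\}\times\mathcal G_i$, then $A_i$ is locally the normal cone map of the manifold $G_i^{-1}(0)$.
- (iii) If $\Phi_i$ is $L$-Lipschitz, then (c) holds however singular $G_i'(\bar z)$ may be. This covers the saddle operator of $(s,t)\mapsto\Psi(G^1s,G^2t)$, where $\Psi$ is strongly convex-concave, has a Lipschitz gradient, and has its saddle point at the origin.

From now on $\bar z=0$. By Cauchy's estimates, the derivatives of $f_i$ and $G_i$ up to order three are uniformly bounded near $0$. Evaluating $f_i\ge0$ at $x-\nabla f_i(x)/C$ gives $\|\nabla f_i\|^2\le Cf_i$ near $0$. Hence the residuals

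$$e_i=\big(f_i+\|G_i\|^2\big)^{1/2}\tag{2.1}$$

are uniformly Lipschitz near $0$, and $\|\nabla f_i\|\le Ce_i$.

LEMMA 2.3. *Let $(A_i)_{i\in I}$ be analytic composite at $0$ and let $0<\gamma_-\le\gamma_+<+\infty$. There exist $\eta_0>0$ and $C\ge1$ such that, for $i\in I$, $\gamma\in[\gamma_-,\gamma_+]$, and $x\in B(0;\eta_0/C)$, the inclusion $x\in p+\gamma A_ip$ has exactly one solution $p=R_{i,\gamma}x$ in $B(0;\eta_0)$. The map $R_{i,\gamma}$ is $C$-Lipschitz and fixes the points of $S$ in its domain. Moreover,*

$$x-p=\gamma\big(\nabla f_i(p)+G_i'(p)^*b\big),\quad b\in\Phi_i(G_ip),\quad\|b\|\le C\big(e_i(p)+\|x-p\|\big).\tag{2.2}$$

*Proof.* Drop the index, and set $D=G'(0)$ and $T=\nabla^2f(0)$. The operator

$$\mathbf M(p,b)=\big(p/\gamma+Tp+D^*b,\ \Phi^{-1}b-Dp\big)$$

is maximal monotone. Take two points $((p,b),(q,y))$ of its graph and write $\Delta$ for their differences. Monotonicity and (c) give

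$$\|\Delta p\|^2/\gamma\le\langle\Delta q,\Delta p\rangle+\langle\Delta y,\Delta b\rangle,\qquad\|\Delta b\|\le C\big(\|\Delta p\|+\|\Delta q\|+\|\Delta y\|\big).$$

Hence $\mathbf M^{-1}$ is $C$-Lipschitz on its domain, which is therefore the whole space [4, Théorème 2.3].

The first two relations in (2.2) mean that $(p,b)=\mathbf M^{-1}\big((x/\gamma,0)-\mathbf N(p,b)\big)$, where

$$\mathbf N(p,b)=\big(\nabla f(p)-Tp+(G'(p)-D)^*b,\ Dp-Gp\big).$$

This map vanishes at $0$ and is $O(s)$-Lipschitz on the ball of radius $s$. As in [22], the contraction principle gives a unique small solution $(p,b)$, which is Lipschitz in $x$. Finally, whenever $p$ is small, (c) with $(y',b')=(0,0)$ yields $\|b\|\le2L(\|Gp\|+\|G'(p)^*b\|)$. This proves the bound in (2.2), and shows that $b$ is small whenever $x$ and $p$ are. ◻

## 3. A logarithmic Euler identity.

We work first in $\mathbb R^d$. "Subanalytic" means globally subanalytic, and the standard properties of such sets are taken from [10].

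We use the preparation theorem of Parusiński and Lion–Rolin in the form of [6, Theorem 2.4]. Given finitely many subanalytic subsets of $\mathbb R^{d+1}$ and finitely many subanalytic functions $g$, there is a finite partition of $\mathbb R^{d+1}$ into subanalytic cylinders that is compatible with the subsets. Each cylinder lies over a base in $\mathbb R^d$ and is of one of two kinds.

- A *thin* cylinder is a graph $t=\theta(y)$, on which each $g$ is an analytic function of $y$.
- A *fat* cylinder is a band with a center $\theta(y)$ whose graph misses it, on which each $g$ has the form

$$g(y,t)=a(y)|t-\theta(y)|^r\,U\big(a_1(y)|t-\theta(y)|^{r_1},\dots,a_N(y)|t-\theta(y)|^{r_N}\big).\tag{3.1}$$

Here $\theta,a,a_j$ are analytic and subanalytic on the base, and the exponents are rational. The argument of $U$ is bounded, and $U$ is analytic and nonvanishing near the closure of its range. After subdivision, the bases are analytic manifolds.

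For a real number or a vector $h$, put $\ell(h)=h\log(1/\|h\|)$, with $\ell(0)=0$.

DEFINITION 3.1. *A* test *is a pair $(\Sigma,g)$, where $\Sigma\subset\mathbb R^d$ is a subanalytic $C^1$ submanifold and $g\colon\Sigma\to\mathbb R$ is subanalytic and $C^1$. For a finite set $\mathcal T$ of tests, $E(\mathcal T,x,\kappa)$ is the set of vectors $v$ such that, whenever $(\Sigma,g)\in\mathcal T$ and $x\in\Sigma$,*

$$v\in T_x\Sigma\quad\text{and}\quad|dg(x)v-\ell(g(x))|\le\kappa|g(x)|.\tag{3.2}$$

LEMMA 3.2. *For every finite set $\mathcal T$ of tests there are a finite set $\mathcal T'\supset\mathcal T$ of tests and a constant $C$ with the following property. For all $x,y\in\mathbb R^d$, $\kappa\ge1$, and $v\in E(\mathcal T',y,\kappa)$, there exists $w\in E(\mathcal T,x,C\kappa)$ such that*

$$\|w-v-\ell(x-y)\|\le C\kappa\|x-y\|.\tag{3.3}$$

*Proof.* We first add one variable. Given finitely many tests on $\mathbb R^{d+1}$, prepare their functions, extended by $0$, compatibly with their manifolds. As tests on $\mathbb R^d$, take each base paired with each of its coefficients $a$, $a_j$ or, for a thin cylinder, with each $g(\cdot,\theta(\cdot))$. Also pair each base with $0$. Let $v$ satisfy (3.2) at $y$ for these tests, and let $t\in\mathbb R$.

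If $(y,t)$ lies in a thin cylinder, the vector $(v,d\theta(y)v)$ satisfies (3.2) at $(y,t)$. If it lies in a fat one, take the vector

$$\big(v,\ d\theta(y)v+\ell(t-\theta(y))\big),$$

which is tangent to the cylinder. Along it, each monomial $m=a|t-\theta|^r$ in (3.1) has derivative $\ell(m)+O(\kappa|m|)$. Thus the bounded monomials, and hence the factor $U(\cdots)$, have derivative $O(\kappa)$. Since this factor is bounded above and away from $0$, $g$ has derivative $\ell(g)+O(\kappa|g|)$.

Now apply this step $d$ times, starting from the following tests in the variables $(y,x)\in\mathbb R^{2d}$: the pairs $(\mathbb R^d\times\Sigma,g(x))$ for $(\Sigma,g)\in\mathcal T$, and the pairs $(\mathbb R^{2d},x_j-y_j)$. We obtain $w\in E(\mathcal T,x,C\kappa)$ such that $w_j-v_j=\ell(h_j)+O(\kappa|h_j|)$, where $h=x-y$. Since $|h_j|\log(\|h\|/|h_j|)\le\|h\|$, (3.3) follows. ◻

LEMMA 3.3. *Let $X\subset\mathbb R^d$ be compact and subanalytic, and let $\mathcal T$ be a finite set of tests. There are a partition of $X$ into subanalytic $C^2$ manifolds $\Sigma_1,\dots,\Sigma_m$ and finite sets of tests $\mathcal T_0,\dots,\mathcal T_m$ such that $\mathcal T_m\supset\mathcal T$, $\mathcal T_{k-1}\supset\mathcal T_k'$, and each $Z_k=\Sigma_1\cup\dots\cup\Sigma_k$ is closed. Moreover, let $x\in\Sigma_k$, set $\delta=\min\{1,d_{Z_{k-1}}(x)\}$, and let $P(x)$ be the projector onto $T_x\Sigma_k$. Then the following hold:*

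- (a) *In $B(x;c\delta)$, after a permutation of coordinates, $\Sigma_k$ coincides with the graph of a $C^2$ map $\varphi$. This map is defined on the projection of that ball and satisfies $\|D\varphi\|\le C$ and $\|D^2\varphi\|\le C/\delta$.*
- (b) *If $(\Sigma,g)\in\mathcal T_k$, $x\in\Sigma$, and $e\in T_x\Sigma_k$, then $e\in T_x\Sigma$ and $|dg(x)e|\le C|g(x)|\,\|e\|/\delta$.*
- (c) *If $\kappa\ge1$ and $v\in E(\mathcal T_k,x,\kappa)$, then $v\in T_x\Sigma_k$ and $\|dP(x)v\|\le C\kappa$.*

*Proof.* Every subanalytic $g\colon\mathbb R^j\to\mathbb R$ is analytic outside a closed subanalytic set $Y_g$ of dimension less than $j$ for which

$$\|\nabla g\|\,d_{Y_g}\le C|g|\quad\text{outside }Y_g.\tag{3.4}$$

Indeed, (3.1) gives $|\partial_tg|\,|t-\theta|\le C|g|$. It suffices to put into $Y_g$ the boundaries of the cylinders and the closures of the graphs of the centers, and to repeat this for each coordinate.

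We argue by induction on $j=\dim X$, the case $X=\varnothing$ being trivial. Up to a set $Y_0$ of smaller dimension, $X$ is a disjoint union of graphs $\Gamma_1,\dots,\Gamma_p$ of $C^2$ maps $\varphi_q$ with bounded derivative, defined on open subsets $\Omega_q$ of coordinate $j$-planes. Let $\mathcal T^p$ consist of $\mathcal T$ and of each $\Gamma_q$ paired with the entries of its tangent projector. Set $\mathcal T^{q-1}=(\mathcal T^q)'$. Since $\ell$ is bounded on $[-1,1]$, this ensures (c). If $j=0$, the $\Gamma_q$ are points and we are done.

Otherwise, let $Y_q\subset\mathbb R^j$ be the union of the following sets:

- the boundary of $\Omega_q$;
- the sets (3.4) for the entries of $D\varphi_q$;
- for each $(\Sigma,g)\in\mathcal T^q$, the boundary of $\{u\in\Omega_q\mid(u,\varphi_q(u))\in\Sigma\}$ and the set (3.4) for $u\mapsto g(u,\varphi_q(u))$.

All functions here are extended by $0$. Let $Y$ be the closure of the union of $Y_0$, the sets $\overline{\Gamma_q}\smallsetminus\Gamma_q$, and the parts of $\Gamma_q$ over $Y_q$. Then $\dim Y<j$. Apply the induction hypothesis to $Y$ and $\mathcal T^0$, and append the manifolds $\Gamma_q\smallsetminus Y$ with the tests $\mathcal T^q$.

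Let $x=(u,\varphi_q(u))\notin Y$. Lifting a shortest segment from $u$ to $Y_q$ shows that $d_Y(x)\le Cd_{Y_q}(u)$. Hence (a) and (b) follow from (3.4). ◻

PROPOSITION 3.4. *Let $X\subset\mathbb R^d$ be compact and subanalytic with diameter at most $1$, and let $\mathcal T$ be a finite set of tests. There are a constant $C$ and a subanalytic function $\omega\colon X\to\,]0,1]$ with the following property. For every $z\in X$, with $\kappa=1+\log(1/\omega(z))$, there exist $V\in C^1(\mathbb R^d)$ and symmetric matrices $H(y,t)$ such that $V(z)=0$, $\nabla V(z)=0$, and*

- (i) *$\nabla V(x)\in E(\mathcal T,x,C\kappa)$ for all $x\in X$;*
- (ii) *$\|\nabla V(x)-\nabla V(y)-H(y,t)(x-y)\|\le C\kappa t$ whenever $\|x-y\|\le t$ and $t\in\,]0,1]$;*
- (iii) *$\log\big(1/\max\{\|y-z\|,t\}\big)\operatorname{Id}\preceq H(y,t)\preceq\log(1/t)\operatorname{Id}$.*

*Proof.* Apply Lemma 3.3. Let $\omega(z)$ be the minimum of $1$ and of the numbers $|g(z)|^{\pm1}$, taken over the tests $(\Sigma,g)\in\mathcal T_0$ with $z\in\Sigma$ and $g(z)\ne0$. Then $0\in E(\mathcal T_0,z,\kappa)$.

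Put $\Sigma_0=\{z\}$, remove $z$ from the other $\Sigma_k$, and add it to every $Z_k$. Set $\delta_k=\min\{1,d_{Z_k}\}$ and $\delta_{-1}=1$. Properties (a)–(c) persist for $k\ge 1$ with the same constants, now with $\delta=\delta_{k-1}(x)$.

Write $Q=\operatorname{Id}-P$. After rescaling, (a) has the following standard consequences for a small $c_1>0$. Two points $x,x'\in\Sigma_k$ with $t=\|x-x'\|\le c_1\delta_{k-1}(x)$ are joined in $\Sigma_k$ by a path of length $O(t)$, and

$$\|P(x)-P(x')\|\le Ct/\delta_{k-1}(x),\qquad\|Q(x)(x'-x)\|\le Ct^2/\delta_{k-1}(x).\tag{3.5}$$

On the set $\{d_{\Sigma_k}<c_1\delta_{k-1}\}$, the nearest point map $\pi_k$ onto $\Sigma_k$ is $C^1$, and

$$\|D\pi_k(x)-P(\pi_kx)\|\le Cd_{\Sigma_k}(x)/\delta_{k-1}(x).\tag{3.6}$$

If $\delta_k(y)<\delta_{k-1}(y)$, let $\pi_ky$ be a nearest point to $y$ in $\Sigma_k$ and set $Q_k(y)=Q(\pi_ky)$. Otherwise set $Q_k(y)=\operatorname{Id}$. Define

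$$a_k(y,t)=\log\frac{\max\{\delta_{k-1}(y),t\}}{\max\{\delta_k(y),t\}},\qquad H_k=\sum_{l=0}^ka_lQ_l,\qquad H_{-1}=0.\tag{3.7}$$

The $a_l$ are nonnegative, their sum telescopes, and $Q_0=\operatorname{Id}$. Hence $H=H_m$ satisfies (iii).

*Step* 1. We construct $W_k\in C^1(\mathbb R^d)$ that vanishes on $Z_k$ together with its gradient and satisfies

$$\nabla W_k(x)-\nabla W_k(y)=a_k(y,t)Q_k(y)(x-y)+O(t)\qquad(\|x-y\|\le t\le1).\tag{3.8}$$

Fix a large number $A$ and a smooth function $\psi$ with $\psi(s)=s/2$ for $s\le1$ and $\psi(s)=0$ for $s\ge4$. For $r\in\{e^{-j}\}_{j\in\mathbb N}$, take a smooth cutoff $\chi_r$ that equals $0$ where $\delta_{k-1}\le Ar$, equals $1$ where $\delta_{k-1}\ge2Ar$, and has $q$th derivatives $O(r^{-q})$. Set

$$w_r=\chi_r\,r^2\psi\big(d_{\Sigma_k}^2/r^2\big),\qquad W_k=\sum_rw_r.$$

By (3.6), $w_r$ is $C^2$, with $\nabla w_r=O(r)$ and $\nabla^2w_r=O(1)$.

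Put $s=\max\{d_{\Sigma_k}(y),t\}$ and $D=\delta_{k-1}(y)$, so that $a_k(y,t)=\log_+(D/s)$. The scales $r$ contribute to the left side of (3.8) as follows.

- The scales $r\le t$ contribute $O(t)$ in total.
- A scale $r>t$ contributes nothing if $r<s/3$ or $r>D$.
- If $3s\le r\le D/(3A)$, then $\nabla w_r=\operatorname{Id}-\pi_k$ on $[x,y]$. By (3.5) and (3.6), this scale contributes $Q_k(y)(x-y)+O(ts/D)$. There are $\log_+(D/s)+O(1)$ such scales.
- The remaining scales are $O(1)$ in number, and each contributes $O(t)$.

Since $(s/D)\log_+(D/s)\le1$, (3.8) follows.

*Step* 2. We construct by induction functions $V_k\in C^1(\mathbb R^d)$, vanishing at $z$ together with their gradients, such that

$$\begin{aligned}&\nabla V_k(x)-\nabla V_k(y)=H_k(y,t)(x-y)+O(\kappa t)&&(\|x-y\|\le t\le1),\\&\nabla V_k(y)\in E(\mathcal T_l,y,C\kappa)&&(y\in\Sigma_l,\ l\le k).\end{aligned}\tag{3.9}$$

Then $V=V_m$ proves the proposition. Take $V_0=W_0$. Suppose that $V_{k-1}$ has been constructed, write $\xi=\nabla V_{k-1}$, and let $x\in\Sigma_k$.

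Let $l<k$, let $y\in\Sigma_l$, and let $e\in T_y\Sigma_l$ be a unit vector. By (b), both $\xi(y)$ and $\xi(y)+\delta_{l-1}(y)e$ belong to $E(\mathcal T_l,y,C\kappa)$, and $\mathcal T_l\supset\mathcal T_k'$. Transport both vectors to $x$ by Lemma 3.2. The results are tangent to $\Sigma_k$ by (c), and subtracting them gives

$$\|Q(x)P(y)\|\le C\kappa\|x-y\|/\delta_{l-1}(y).\tag{3.10}$$

Set $\tau=\delta_l(x)/\delta_{l-1}(x)$, so that $a_l(x,t)\le\log(1/\tau)$. If $\tau\le1/2$, then (3.10) at $y=\pi_lx$ gives $\|(\operatorname{Id}-Q_l(x))Q(x)\|\le C\kappa\tau$. If $\tau>1/2$, then $a_l(x,t)\le\log2$. Summing over $l<k$, we get

$$H_{k-1}(x,t)Q(x)=\log\big(1/\max\{\delta_{k-1}(x),t\}\big)\,Q(x)+O(\kappa).\tag{3.11}$$

Now let $y$ be a point of $Z_{k-1}$ nearest to $x$, say $y\in\Sigma_l$, and set $\delta=\|x-y\|=\delta_{k-1}(x)$. Then $x-y$ is normal to $\Sigma_l$ at $y$, and $H_{k-1}(y,\cdot)=H_l(y,\cdot)$. Identity (3.11) for the index $l$, which is trivial if $l=0$, gives $H_l(y,\delta)(x-y)=\ell(x-y)+O(\kappa\delta)$. Therefore $\xi(x)=\xi(y)+\ell(x-y)+O(\kappa\delta)$, and Lemma 3.2 yields

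$$\xi(x)=w+O(\kappa\delta)\quad\text{for some }w\in E(\mathcal T_k,x,C\kappa).\tag{3.12}$$

Put $n(x)=Q(x)\xi(x)$. By (3.12), (b), and (c),

$$n(x)=O(\kappa\delta_{k-1}(x)),\qquad\xi(x)-n(x)\in E(\mathcal T_k,x,C\kappa).\tag{3.13}$$

*Step* 3. We remove $n$. Let $x'\to x$ in $\Sigma_k$, and set $t=\|x'-x\|$ and $e=P(x)(x'-x)$. Then

$$n(x')-n(x)=-(dP(x)e)\,\xi(x)+Q(x)\big(\xi(x')-\xi(x)\big)+o(t).$$

The second term is $O(\kappa t)+o(t)$, by (3.9), the transpose of (3.11), and (3.5). In the first term, (3.12) and (3.5) allow us to replace $\xi(x)$ by $w$ at a cost of $O(\kappa t)$. By the symmetry of the second fundamental form and (c),

$$(dP(x)e)w=(dP(x)w)e=O(\kappa t).$$

Thus $n$ is $C\kappa$-Lipschitz along paths in $\Sigma_k$.

Extend $n$ by $0$ on $Z_{k-1}$. For all $x,x'\in Z_k$,

$$\|n(x)-n(x')\|\le C\kappa\|x-x'\|,\qquad|\langle n(x),x'-x\rangle|\le C\kappa\|x-x'\|^2.$$

This follows from the path estimate and (3.5) if $\|x-x'\|\le c_1\delta_{k-1}(x)$, and from (3.13) otherwise. These are the hypotheses of Whitney's $C^{1,1}$ extension theorem [25, Chapter VI]. It provides a function $U$ with $C\kappa$-Lipschitz gradient such that $U=0$ and $\nabla U=n$ on $Z_k$. By (3.8) and (3.13), $V_k=V_{k-1}-U+W_k$ satisfies (3.9). ◻

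We now pass to a Hilbert space and to infinitely many functions. Products containing $\log(1/\sigma)$ are interpreted as $0$ where $\sigma=0$.

THEOREM 3.5. *Let $(A_i)_{i\in I}$ be analytic composite at $0$. There exist arbitrarily small radii $\eta_1>\eta_2>0$, a finite set $J\subset I$, a Lipschitz function $\sigma\colon B(0;\eta_1)\to[0,1[$, a set $S_0\subset S\cap B(0;\eta_1/2)$ containing $0$, and a function $\kappa\colon S_0\to[1,+\infty[$ such that the following hold:*

- (i) *$\sup_{i\in I}e_i\le C\sigma$ and $\sigma\le C\sum_{i\in J}e_i$.*
- (ii) *Let $z\in S_0$, $\kappa=\kappa(z)$, and $\Lambda=\log(1/r)\ge C\kappa$. There is a $(\Lambda/4)$-strongly convex $C^1$ function $V$ on $B(z;r)\subset B(0;\eta_1)$ such that $V(z)=0$, $\nabla V(z)=0$, $\|\nabla V\|\le Cr\Lambda$, and*

$$\|\nabla V(p+h)+\nabla V(p-h)-2\nabla V(p)\|\le C\kappa\|h\|\tag{3.14}$$

  *whenever $p\pm h\in B(z;r)$. Moreover, uniformly in $i\in I$,*

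$$G_i'\nabla V=\log(1/\sigma)\,G_i+O(\kappa\sigma),\qquad\langle\nabla f_i,\nabla V\rangle=2\log(1/\sigma)\,f_i+O(\kappa\sigma^2).\tag{3.15}$$

- (iii) *For every integer $K\ge1$ there exist $c,q>0$ with the following property. If $t\in\,]0,1]$, $x\in B(0;\eta_2)$, and $\sigma(x)\le ct^q$, then $K\|x-z\|<\min\{t,e^{-K\kappa(z)}\}$ for some $z\in S_0$.*

*Proof.* Neighborhoods of $0$ are shrunk as needed.

*Step* 1. Let $F=\sum_{i\in J}(f_i+\|G_i\|^2/2)$, with $J$ as in Definition 2.1(d), and let $\mathcal K=\ker\nabla^2F(0)$. The Hessian $\nabla^2F(0)$ is coercive on $\mathcal K^\perp$. Hence the solutions of $P_{\mathcal K^\perp}\nabla F(x)=0$ near $0$ form a finite-dimensional analytic manifold $\mathcal N$, which is a graph over $\mathcal K$. Since $F\ge0$ is strongly convex along $\mathcal K^\perp$, we have $F\ge cd_{\mathcal N}^2$.

Let $\pi$ be the nearest point map onto $\mathcal N$, which is analytic near $0$. Set $w(x)=x-\pi x$, let $P(x)$ be the projector onto $T_{\pi x}\mathcal N$, and let $Q=\operatorname{Id}-P$. Then

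$$D\pi=P+O(\|w\|),\qquad\nabla(\|w\|^2/2)=w.\tag{3.16}$$

*Step* 2. Consider two families of functions on $\mathcal N$:

$$\mathcal F_1=\{\langle e,G_i\rangle,\ \langle e,\nabla f_i\rangle\mid i\in I,\ \|e\|\le1\},\qquad\mathcal F_2=\{f_i\mid i\in I\}.$$

In the chart $\mathcal K$, they extend to uniformly bounded holomorphic functions on a fixed polydisc. The ring of holomorphic germs is Noetherian. So finitely many $g_j\in\mathcal F_1$ generate the same ideal as $\mathcal F_1$, and finitely many $h_j\in\mathcal F_2$ generate the same ideal as $\mathcal F_2$. Enlarge $J$ to include their indices.

We use Cartan's theorem on privileged neighborhoods [11, section II.D]. It states that a bounded holomorphic function on a fixed polydisc whose germ lies in a given ideal is, on a fixed smaller polydisc, a combination of the given generators, with holomorphic coefficients bounded by a constant times its supremum. Taking real parts, we conclude that near $0$ every $\varphi\in\mathcal F_1$ is of the form $\sum_ja_jg_j$ and every $\varphi\in\mathcal F_2$ is of the form $\sum_ja_jh_j$, with coefficients uniformly bounded in $C^1$.

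Define

$$\sigma^2=\|w\|^2+\sum_jg_j^2\circ\pi+\sum_jh_j\circ\pi.$$

This function is analytic and nonnegative, so $\|\nabla\sigma^2\|\le C\sigma$ and $\sigma$ is Lipschitz. The representations above give $e_i\circ\pi\le C\sigma$, and hence $e_i\le C\sigma$. Conversely, $\|w\|^2\le CF$ and the Lipschitz continuity of the $e_i$ give $\sigma\le C\sum_{i\in J}e_i$. This proves (i), and shows that $S=\{\sigma=0\}\subset\mathcal N$ near $0$.

*Step* 3. The metric induced on $\mathcal N$ is analytic. By the Janet–Cartan theorem [12, section 1.1], a neighborhood of $0$ in $\mathcal N$ admits an analytic isometric embedding $\iota$ into some $\mathbb R^d$. We may assume that $\phi=\iota\circ\pi$ and $\iota^{-1}$ are $2$-Lipschitz.

Apply Proposition 3.4 with $X$ the image under $\iota$ of a small closed chart ball. As tests, take the functions $g_j\circ\iota^{-1}$ and $h_j\circ\iota^{-1}$, together with $0$, on the image of a slightly larger open chart ball. Choose $\eta_1$ so that $\phi(B(0;\eta_1))\subset X$. Let $S_0$ be the part of $S$ in a closed chart ball about $0$ that is contained in $B(0;\eta_1/2)$.

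For $z\in S_0$, let $\kappa(z)$, $V^0$, and $H^0$ be given by Proposition 3.4 at $\iota z$, and set

$$V=V^0\circ\phi+\tfrac12\|w\|^2\log(1/\sigma).$$

On $X$ we have $\nabla V^0(\iota y)=d\iota(y)\xi(y)$, where $\xi(y)\in T_y\mathcal N$ and $\|\xi(y)\|\le C\kappa$. Moreover,

$$\nabla V=D\phi^*(\nabla V^0\circ\phi)+w\log(1/\sigma)-\frac{\|w\|^2}{4\sigma^2}\nabla\sigma^2.\tag{3.17}$$

The last term is $O(\sigma)$ and has bounded derivative where $\sigma>0$, so it is Lipschitz.

*Step* 4. We prove (3.15). Write $y=\pi x$, $w=w(x)$, $\sigma=\sigma(x)$, $\xi=\xi(y)$, and $\nu=\log(1/\sigma)$. By (3.16) and (3.17),

$$\nabla V(x)=\xi+\nu w+O(\kappa\sigma).\tag{3.18}$$

Since $|g_j(y)|\le\sigma$ and $h_j(y)\le\sigma^2$, Proposition 3.4(i) gives

$$dg_j(y)\xi=\nu g_j(y)+O(\kappa\sigma),\qquad dh_j(y)\xi=2\nu h_j(y)+O(\kappa\sigma^2).$$

By Leibniz's rule and Step 2, the first identity holds uniformly on $\mathcal F_1$ and the second holds uniformly on $\mathcal F_2$. Taking suprema over $e$, we obtain

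$$\begin{aligned}G_i'(y)\xi&=\nu G_iy+O(\kappa\sigma),\\ \nabla^2f_i(y)\xi&=\nu\nabla f_i(y)+O(\kappa\sigma),\\ \langle\nabla f_i(y),\xi\rangle&=2\nu f_i(y)+O(\kappa\sigma^2).\end{aligned}$$

Now use (3.18), Taylor's formula, and the bounds $\|w\|\le\sigma$, $\nu\sigma\le1$, and $\|\nabla f_i(x)\|\le C\sigma$. They give

$$\begin{aligned}G_i'(x)\nabla V(x)&=\nu\big(G_iy+G_i'(x)w\big)+O(\kappa\sigma)=\nu G_ix+O(\kappa\sigma),\\ \langle\nabla f_i(x),\nabla V(x)\rangle&=\nu\big(2f_i(y)+\langle\nabla f_i(y)+\nabla f_i(x),w\rangle\big)+O(\kappa\sigma^2)=2\nu f_i(x)+O(\kappa\sigma^2).\end{aligned}$$

*Step* 5. Let $p$ and $p+h$ lie in $B(z;r)$, and set $t=\|h\|>0$ and $s=\max\{\sigma(p),t\}$. At both points, $\|w\|\,|\log(s/\sigma)|=O(t)$. Indeed, if $t\ge c\sigma(p)$, this holds because $\|w\|\le\sigma\le Cs\le Ct$. Otherwise, it holds because $\sigma/s=1+O(t/s)$. Furthermore, $w(p+h)-w(p)=Q(p)h+O(ts)$. Thus (3.17) and Proposition 3.4(ii) give

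$$\begin{aligned}&\nabla V(p+h)-\nabla V(p)=\mathbf H(p,t)h+O(\kappa t),\\&\mathbf H(p,t)=D\phi(p)^*H^0(\phi p,2t)D\phi(p)+\log(1/s)\,Q(p).\end{aligned}\tag{3.19}$$

Applying (3.19) to $h$ and to $-h$ gives (3.14). By (3.16), $\|D\phi(p)h\|^2+\|Q(p)h\|^2\ge\|h\|^2/2$. Since $s\le Cr$, Proposition 3.4(iii) yields

$$\tfrac12\log\big(1/(Cr)\big)\operatorname{Id}\preceq\mathbf H(p,t)\preceq C\log(1/t)\operatorname{Id}.$$

When $\Lambda\ge C\kappa$ with $C$ large, the lower bound gives the strong convexity. The upper bound at $p=z$ gives $\|\nabla V\|\le Cr\Lambda$. This proves (ii).

*Step* 6. Łojasiewicz's inequality on $\mathcal N$, together with $\|w\|\le\sigma$, gives $d_{S_0}\le C\sigma^\beta$ on some ball $B(0;\eta_2)$, with $\beta>0$. Define

$$m(t)=\inf_{y\in S_0}\ \sup_{z\in S_0}\Big(K^{-1}\min\{t,e^{-K\kappa(z)}\}-2\|\iota y-\iota z\|\Big).$$

The supremum is a positive Lipschitz function of $\iota y$, and $S_0$ is compact, so $m(t)>0$. The function $m$ is nondecreasing. It is also subanalytic, because $e^{-K\kappa}=((\omega\circ\iota)/e)^K$. Hence $m$ is bounded below on $]0,1]$ by a positive multiple of a power of $t$. If $d_{S_0}(x)<m(t)$, the triangle inequality provides the point $z$ required in (iii). ◻

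## 4. Proximal iterations with analytic composite operators.

THEOREM 4.1. *Suppose that the data of Algorithm 1.1 satisfy the following:*

- (i) *$(A_i)_{i\in I}$ is analytic composite at $\bar z$.*
- (ii) *The control satisfies (1.3).*
- (iii) *$0<\inf_{n\in\mathbb N}\gamma_n\le\sup_{n\in\mathbb N}\gamma_n<+\infty$.*
- (iv) *For some $\varepsilon\in\,]0,1[$, $(\lambda_n)_{n\in\mathbb N}$ lies in $[\varepsilon,2-\varepsilon]$.*

*Then there exist $\eta>0$, $K\ge1$, and $\alpha>0$ with the following property. Assume that*

$$a=\|x_0-\bar z\|+\sum_{n\in\mathbb N}\big(\|u_n\|+\|v_n\|\big)\le\eta/K.\tag{4.1}$$

*Then exactly one orbit satisfies $x_{n+\frac12}\in B(\bar z;\eta)$ for all $n$. This orbit lies in $B(\bar z;Ka)$ and converges strongly to a point $x_\infty\in S$. If $u_n\equiv0\equiv v_n$, then $\|x_n-x_\infty\|=O(n^{-\alpha})$.*

*Proof.* Let $\bar z=0$, and apply Lemma 2.3 and Theorem 3.5 with $\eta_1\le\eta_0/C$. Put $M=\max_{i\in J}M_i$, and set

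$$\begin{aligned}&\epsilon_n=\|u_n\|+\|v_n\|,\qquad y_n=x_n+v_n,\qquad p_n=R_{\mathrm i(n),\gamma_n}y_n,\qquad h_n=y_n-p_n,\\&d_n^2=\|h_n\|^2+\begin{cases}e_{\mathrm i(n)}(p_n)^2&\text{if }\mathrm i(n)\in J,\\0&\text{otherwise.}\end{cases}\end{aligned}$$

With $x_{n+\frac12}=p_n$, rule (1.2) gives

$$\big\|x_{n+1}-\big(p_n+(1-\lambda_n)h_n\big)\big\|\le2\epsilon_n.\tag{4.2}$$

We claim that there is an integer $K$ with the following property.

(∗) *If $z\in S_0$, $0<r\le e^{-K\kappa(z)}$, and $a_z=\|x_0-z\|+\sum_n\epsilon_n\le r/K$, then the iteration is well defined, all $x_n$ and $p_n$ lie in $B(z;r)$, and $\sum_n\sigma(x_n)^2\le r^2$.*

Let $\kappa$, $\Lambda$, and $V$ be as in Theorem 3.5(ii), and note that $\Lambda\ge K\kappa$. By Lemma 2.3, there is a constant $c_0>0$ such that $p_k\pm h_k$ and $x_{k+1}$ lie in $B(z;r)$ whenever $\|x_k-z\|\le c_0r$ and $\epsilon_k\le c_0r$. Take $K\ge1/c_0$ and assume that $x_0,\dots,x_n$ lie in $B(z;c_0r)$.

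Fix $k\le n$. By (2.2), Theorem 3.5(i), (3.15), and Definition 2.1(b), with $i=\mathrm i(k)$,

$$\langle h_k,\nabla V(p_k)\rangle\ge\gamma_k\log\frac1{\sigma(p_k)}\Big(2f_i(p_k)+\mu_i\|G_ip_k\|^2\Big)-C\kappa\big(\sigma(p_k)^2+\|h_k\|^2\big).\tag{4.3}$$

Here $\sigma(p_k)\le Cr$, so the logarithm is at least $\Lambda/2$ when $K$ is large.

Next, consider

$$\varphi(s)=V(p_k+sh_k)-V(p_k)-s\langle\nabla V(p_k),h_k\rangle.$$

For $s\in[0,1]$, strong convexity gives $\varphi(1)-\varphi(s)\ge(\Lambda/8)(1-s^2)\|h_k\|^2$, and (3.14) gives $\varphi(-s)\le\varphi(s)+C\kappa\|h_k\|^2$. With $s=|1-\lambda_k|\le1-\varepsilon$, we obtain

$$V\big(p_k+(1-\lambda_k)h_k\big)\le V(y_k)-\lambda_k\langle h_k,\nabla V(p_k)\rangle-\big(\varepsilon\Lambda/8-C\kappa\big)\|h_k\|^2.$$

Combine this with (4.2), (4.3), the bound $\|\nabla V\|\le Cr\Lambda$, and the fact that $\min_{i\in J}\mu_i>0$. For $K$ large, we get

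$$V(x_{k+1})\le V(x_k)-c\Lambda d_k^2+C\kappa\,\sigma(p_k)^2+Cr\Lambda\epsilon_k.\tag{4.4}$$

The control enters in the estimate of $\sigma(p_k)$. If $k\ge M$, every index in $J$ is used at one of the iterations $k-M+1,\dots,k$. Moreover, $\|p_{j+1}-p_j\|\le d_j+d_{j+1}+2\epsilon_j+\epsilon_{j+1}$. Since the $e_i$ are uniformly Lipschitz, Theorem 3.5(i) yields

$$\sigma(p_k)\le C\sum_{j=k-M+1}^k(d_j+\epsilon_j).$$

If $k<M$, Lemma 2.3 gives $\sigma(p_k)\le C\|p_k-z\|\le Ca_z$. Therefore

$$\sum_{k=0}^n\sigma(p_k)^2\le C\Big(a_z^2+\sum_{k=0}^nd_k^2\Big).\tag{4.5}$$

Now sum (4.4) over $k\le n$. Since $\Lambda\ge K\kappa$, (4.5) shows that, for $K$ large, the terms $C\kappa\,\sigma(p_k)^2$ are absorbed up to a remainder $C\kappa a_z^2$. Also, $V(x_0)\le Cr\Lambda a_z$ and $V(x_{n+1})\ge(\Lambda/8)\|x_{n+1}-z\|^2$. Dividing by $\Lambda$, we find

$$\|x_{n+1}-z\|^2+\sum_{k=0}^n\big(d_k^2+\sigma(p_k)^2\big)\le Cra_z\le Cr^2/K.$$

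For $K$ large, this closes the induction. Since $\sigma(x_k)\le\sigma(p_k)+C(d_k+\epsilon_k)$, it also proves (∗).

Set $\eta=\min\{\eta_2,e^{-K\kappa(0)}\}$. The case $a=0$ is trivial. Otherwise, (∗) with $z=0$ and $r=Ka$ gives an orbit in $B(0;Ka)$ with $\sum_n\sigma(x_n)^2<+\infty$. It is unique by Lemma 2.3.

To prove convergence, note that the hypotheses are invariant under shifts of $n$. Hence (∗) may be applied from any iteration on, with the same $K$. Fix $t\in\,]0,1]$ and let $c$ and $q$ be as in Theorem 3.5(iii). The set

$$\{x\in B(0;\eta_2)\mid\sigma(x)\le ct^q\}$$

is covered by the open balls of centers $z\in S_0$ and radii $r_z/K$, where $r_z=\min\{t,e^{-K\kappa(z)}\}$. Since $\sigma(x_n)\to0$, the orbit has a strong cluster point $z\in S_0$: indeed $d_{S_0}(x_n)\to0$ and $S_0$ is compact, by Step 6 above. For a suitable large $n$, we have $\|x_n-z\|+\sum_{k\ge n}\epsilon_k\le r_z/K$. By (∗), all later iterates lie in $B(z;t)$. As $t$ is arbitrary, $x_n\to x_\infty=z$.

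Finally, suppose that there are no errors. For each $n\ge1$, some $k\le n$ satisfies $\sigma(x_k)\le n^{-1/2}$. For large $n$, define $t\le1$ by $ct^q=n^{-1/2}$. Then $x_k$ lies in one of the balls of the above cover. By (∗), all iterates after $x_k$ lie in a single ball of radius $t$. Hence $\|x_n-x_\infty\|\le2t=O(n^{-1/(2q)})$. ◻

*Remark* 4.2. Theorem 4.1 relates to earlier results as follows.

- It has the setting of [7, Theorem 3.1], with the same algorithm and control condition. The zero sets may now be nonconvex and singular, the convergence is strong, and $\gamma_n$ need not exceed a threshold. On the other hand, $(\gamma_n)_{n\in\mathbb N}$ must be bounded, and neither class of operators contains the other.
- For a single gradient operator, it gives convergence of Łojasiewicz–Simon type near a local minimizer. In general, no energy is assumed to exist.
- The radius $\eta$ depends on the control through $M$, and the exponent $\alpha$ is not explicit.

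The next two examples show that the control condition and the Fredholm condition cannot be omitted. In both, the steps are exact and $\lambda_n\equiv1$.

*Example* 4.3. Let $\mathcal H=\mathbb R$, $\gamma_n\equiv1/2$, and $f_a(x)=x^2(x-a)^2$ for $a\in\mathbb Q\cap[0,1]$. The family $(f_a')$ is analytic composite at $0$. Since $f_a''\ge-1$, the resolvents $R_a$ are increasing, and they map $]0,1]$ into itself. The iterates of $R_a$ converge to $a$ from every point of $]a/2,1]$.

Build a control in stages $k=1,2,\dots$ as follows.

1. Move the orbit that started at $1/k$ beyond $1/2$. This is done by iterating finitely many maps $R_a$, each with $a$ less than twice the current position.
2. Apply $R_0$ until the orbit that started at $1$ is below $1/k$.
3. Apply each of the first $k$ operators once.

Every operator is then used infinitely often. Since the maps are increasing, every orbit with $x_0\in\,]0,1]$ satisfies $\liminf x_n=0$ and $\limsup x_n\ge1/2$.

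*Example* 4.4. On $\ell^2$, with canonical basis $(\mathbf e_j)_{j\ge1}$, let

$$f(x)=\sum_{j\ge1}j^{-2j}x_j^2(1-x_j)^{2j}.$$

The operator $\nabla f$ satisfies all of Definition 2.1 except (d). The $j$th term decreases on $]1/(j+1),1[$. Hence, for a small constant $\gamma$, the orbit that starts at $\mathbf e_j/j$ converges to $\mathbf e_j$.

If the order of activation is unrestricted, the frozen form of (1.4) becomes necessary, even when all the other operators are normal cone maps of lines.

PROPOSITION 4.5. *Let $N\ge2$, $\gamma>0$, and $A\colon\mathbb R^N\rightrightarrows\mathbb R^N$ with $0\in A0$. Suppose that, near $(0,0)$, the graph of $(\operatorname{Id}+\gamma A)^{-1}$ is that of a continuous subanalytic map $R$ defined around $0$. Then one of the following holds:*

- (i) *$\langle p,u\rangle\ge-(\gamma/2)\|u\|^2$ for all $(p,u)\in\operatorname{gph}A$ near $(0,0)$.*
- (ii) *There exists $r>0$ such that every nonzero point of $B(0;r)$ is driven out of this ball by a finite composition of $R$ and of projectors onto lines spanned by rational vectors.*

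*Proof.* The function $m(s)=\max_{\|x\|=s}\|Rx\|$ is continuous and subanalytic. Condition (i) says that $m(s)\le s$ for small $s$. If it fails, then $m(s)>s$ on some interval $]0,r]$. Given $x_0\ne0$ in $B(0;r)$, we thus have $m(s)-s\ge c>0$ on $[\|x_0\|,r]$.

Since $\cos^k(\pi/k)\to1$, successive projections onto rational lines move any point arbitrarily close to any other point of the same norm. Move close to a maximizer in the definition of $m$ and apply $R$. The norm increases by at least $c/2$, and repeating this yields (ii). ◻

## 5. Application to systems of nonlinear equations.

Consider the countable system

$$G_ix=0\qquad(i\in I),\tag{5.1}$$

and let $\bar z$ be a solution. Kaczmarz-type methods treat one equation at a time. Their analysis usually rests on a tangential cone condition [8], or on transversality or clean intersection [5, 15].

THEOREM 5.1. *Suppose that the maps $(G_i)_{i\in I}$ satisfy Definition 2.1(a), and that $(G_i'(\bar z))_{i\in J}$ has closed range and finite-dimensional kernel for some finite $J\subset I$. Assume conditions (ii)–(iv) of Theorem 4.1. For a sufficiently small ball $B$ centered at $\bar z$, consider the iteration $x_{n+1}=x_n+\lambda_n(p_n-x_n)$ in either of the following cases:*

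- (i) *$p_n$ minimizes $p\mapsto\gamma_n\|G_{\mathrm i(n)}p\|^2+\|p-x_n\|^2$ over $B$.*
- (ii) *$\|G_i'(\bar z)^*b\|\ge\|b\|/L$ for all $i\in I$ and $b\in\mathcal G_i$, and $p_n$ is a projection of $x_n$ onto $B\cap G_{\mathrm i(n)}^{-1}(0)$.*

*If $x_0$ is close enough to $\bar z$, the iteration is uniquely defined. It converges strongly to a solution $x_\infty$ of (5.1), and $\|x_n-x_\infty\|=O(n^{-\alpha})$ for some $\alpha>0$.*

*Proof.* Set $f_i=0$. Take $\Phi_i=\operatorname{Id}$ in case (i), and $\operatorname{gph}\Phi_i=\{0\}\times\mathcal G_i$ in case (ii). By Example 2.2, the family (1.5) is analytic composite at $\bar z$. In view of Theorem 4.1, it suffices to show that $p_n$ equals $p=R_{i,\gamma}x$, where $i=\mathrm i(n)$, $\gamma=\gamma_n$, and $x=x_n$.

In case (i), $\nabla^2\|G_i\|^2\succeq-C\|G_i\|\operatorname{Id}$. The objective is therefore strongly convex on $B$, and $p$ is its stationary point.

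In case (ii), let $p'\in B\cap G_i^{-1}(0)$. Then $\|G_i'(p)(p'-p)\|\le C\|p'-p\|^2$, and the vector $b$ in (2.2) is small. Hence

$$\|x-p'\|^2=\|x-p\|^2+\|p-p'\|^2-2\gamma\langle b,G_i'(p)(p'-p)\rangle\ge\|x-p\|^2+\tfrac12\|p-p'\|^2,$$

so $p$ is the unique projection. ◻

*Remark* 5.2.

- (i) In $\mathbb R^N$, Theorem 5.1(i) applies to $G_ix=F(x,t_i)-F(\bar z,t_i)$, where $(t_i)_{i\in I}$ lies in a compact set $T\subset\mathbb R^k$ and $F$ is analytic near $\{\bar z\}\times T$. This is the incremental fitting of an analytic model to infinitely many exact data. No identifiability or rank condition is needed.
- (ii) In infinite dimension, it applies to $G_i=L_iG$, where $G$ is analytic, $G\bar z=0$, and $G'(\bar z)$ is Fredholm. The linear operators $L_i$ must be uniformly bounded, with $\sum_{i\in J}L_i^*L_i$ coercive for some finite $J$.
- (iii) By Example 2.2(iii), Theorem 4.1 also gives the local convergence of the proximal point method for finite-dimensional hidden strongly convex-concave games with analytic representation maps, near any point that represents the saddle point. The representation maps may be singular there, in contrast with [13, 23].
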